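# Estimating a Median with Limited Data Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Immorlica, Lucier, Mobius and Siderius, the only state of an online algorithm is a subset of the last $m$ items of an i.i.d. stream. They show that $m=O(\log T)$ suffices to estimate a well-behaved one-dimensional mean at the rate achievable with all $T$ items. We ask the same question about the median of an arbitrary continuous distribution, with error measured in rank, and answer it up to constant factors. The optimal mean squared rank error is
$$\Theta\Big(\frac1T+\frac{\log m}{m^2}\Big),$$
so retention $\Theta(\sqrt{T\log T})$ is necessary and sufficient for the full-data rate. For the whole distribution function, the optimal expected uniform error is $\Theta(1/\sqrt T+(\log m)/m)$.

One efficient comparison-based algorithm attains both bounds. The lower bounds hold for all algorithms, even those with an arbitrarily large finite memory exempt from deletion. The logarithm in the median bound is the cost of repeatedly passing information from expiring items to new ones. We prove that it is unavoidable with a Mermin–Wagner argument, of the kind used to show that two-dimensional random surfaces are rough.

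## 1 Introduction

A retention limit says how long a record may be kept. Immorlica, Lucier, Mobius and Siderius [ILMS24] showed that such a limit can have little effect on what is learned. Their algorithms store nothing but recent data points. By choosing which points to store, they encode a running estimate, and that estimate outlives the data that produced it.

This works because a mean can be written down to high accuracy in a few digits. A median is different. With no assumption on the distribution, the sample median of $T$ items has rank within $O(1/\sqrt T)$ of one half, yet no fixed number of digits can locate such a point. The natural way to remember it is to keep an item that lies close to it, and that item will expire. How well can a median be learned when every item that could mark it must soon be deleted?

**The Optimal Rates.** Let $F$ be the unknown continuous distribution function. The *rank error* of an output $z$ is $|F(z)-1/2|$. Our results, for $T\ge m$, are in the last row below.

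| | Mean squared rank error of the median | Expected uniform error for $F$ |
|---|---|---|
| Keep all $T$ items | $\Theta(1/T)$ | $\Theta(1/\sqrt T)$ |
| Keep the last $m$ items | $\Theta(1/m)$ | $\Theta(1/\sqrt m)$ |
| Best algorithm with retention $m$ | $\Theta(1/T+(\log m)/m^2)$ | $\Theta(1/\sqrt T+(\log m)/m)$ |

Squared error $\epsilon$ for the median therefore takes retention $\Theta(\sqrt{\epsilon^{-1}\log(1/\epsilon)})$. The baseline takes $\Theta(1/\epsilon)$, and the mean takes $O(\log(1/\epsilon))$ in [ILMS24]. Curating the data still helps, but the gain is nearly quadratic rather than exponential.

One might expect the best rank error on a long stream to be of order $1/m$, since some recent item is typically that close to the median. The true order is $\sqrt{\log m}/m$, because no algorithm can tell which item it is. The lower-bound method of [ILMS24] reveals the answer to the algorithm and counts the subsets that could encode it. That method cannot detect the extra factor, since an algorithm told the median could keep the nearest item.

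**Where the Logarithm Comes From.** The following heuristic guides our algorithm. Measure ranks in units of $1/m$, and consider the $k$th Fourier coefficient of the error in the estimated ranks of the stored items. A fresh batch of $m$ items measures this coefficient with variance about $m/k^2$. Transferring the estimates from old items to new ones adds variance about $1/m$. With learning rate $\gamma$, the long-run variance is about
$$\gamma\cdot\frac m{k^2}+\frac1\gamma\cdot\frac1m .$$
The best rate is $\gamma=k/m$, which leaves variance about $1/k$. Summing over $k\le m$ gives $\log m$. Accordingly, our algorithm uses a different learning rate at each frequency.

For the lower bound, we place each item in a plane according to its age and its value. We then shift the recent items near the median, and let the shift fade logarithmically with distance in this plane. The shift can be made to preserve every comparison available to the algorithm.

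**Roadmap.** Section 2 describes the model. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 lists open questions. Proofs omitted from the body appear in the appendices.

**Related Work.** The closest work is [ILMS24], which treats means and linear regression. We take from it the model, the batch formulation, and the idea of encoding state in the choice of subset. We know of no earlier bounds for quantiles in this model.

Streaming quantile algorithms [MP80, GM09, KLL16] limit how many items are stored, but not their age. On a randomly ordered stream, a constant number of words already gives rank error $\tilde O(1/\sqrt T)$ [GM09], so our lower bound is not a space bound. Sliding-window algorithms [AM04] estimate quantiles of the window itself, which have rank error of order $1/\sqrt m$ with respect to $F$.

Thinning makes a random sample more regular by deleting points [DFGR19]. Bilyk and Steinerberger [BS25] thin $m$ points to uniform error $O((\log m)/m)$, and note that the largest gap makes this optimal. Their procedure needs to know $F$. Our estimate reaches the same order without knowing $F$, though it is not the empirical distribution of the retained set. Smirnov and Vershynin [SV25] thin two samples from an unknown distribution so that they are close to each other, which does not make either close to $F$.

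Several of our tools are borrowed. Our update has the form of a composite survey estimator [Pat50], or of recursive momentum [CO19]. We replace expiring items using a queue on a circle, whose invariance property is a form of Burke's theorem [Bur56, Ang06, FM07]. The reduction to comparisons uses Ramsey's theorem as in [MSM85, ALMM19]. Slowly varying shifts belong to the line of work begun by Mermin and Wagner [MW66]. Richthammer [Ric07] showed how to respect hard constraints by moving nearly touching coordinates together, and Miłoś and Peled [MP15] adapted his method to random surfaces. We give a short infinitesimal version of that idea for order constraints.

## 2 Model and Preliminaries

**Limited Retention.** Items $x_1,x_2,\dots$ are drawn independently from an unknown continuous distribution function $F$ on $\mathbb R$. As in [ILMS24], each item is labeled with its arrival round. A *subsampling algorithm with $m$-recency* has as its entire state an ordered subset $S_t\subseteq\{x_{t-m+1},\dots,x_t\}$. It computes $S_t$ from $t$, $S_{t-1}$ and $x_t$ by a measurable, possibly randomized, rule.

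After a round $T$, the algorithm uses $T$ and $S_T$ to answer one of two queries.

* A *median query* asks for a real number $z$. The loss is $E(F(z)-1/2)^2$.
* A *distribution query* asks for a function $\hat F:\mathbb R\to[0,1]$. The loss is $E\sup_x|\hat F(x)-F(x)|$.

In the lower bound we also allow a *finite scratchpad*. This is extra state that never expires and takes values in a finite set, whose size may depend arbitrarily on $m$ and $T$.

**Batches.** We describe our algorithm in the batched form of [ILMS24, Proposition 2.1]. It reads batches of at most $m/2$ items, and after each batch it retains a subset of that batch. To run it on a stream, keep that subset together with the items of the unfinished batch. This satisfies $m$-recency.

**Notation.** Throughout, $T\ge m$ and $m$ exceeds an absolute constant. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

For a vector $g$ indexed by $\mathbb Z_N$, let $\|g\|$ be its Euclidean norm, $g^2$ its entrywise square, and $\nabla g(j)=g(j)-g(j-1)$. Its Fourier coefficients are $\hat g(k)=\sum_jg(j)e^{-2\pi ijk/N}$ for $-N/2<k\le N/2$. Thus $\|g\|^2=\frac1N\sum_k|\hat g(k)|^2$, and $\nabla$ multiplies $|\hat g(k)|$ by $2|\sin(\pi k/N)|$.

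## 3 An Optimal Algorithm

**Theorem 3.1.** *There is a deterministic, comparison-based subsampling algorithm with $m$-recency such that, for every continuous $F$ and every $T\ge m$,*
$$E\big(F(z)-\tfrac12\big)^2\lesssim\frac1T+\frac{\log m}{m^2},\qquad E\sup_x|\hat F(x)-F(x)|\lesssim\frac1{\sqrt T}+\frac{\log m}m .$$
*It does not need to know $T$ in advance. It uses $O(\log m)$ amortized comparisons and arithmetic operations per item.*

### 3.1 Algorithm description

Let $N$ be the largest power of two with $30N\le m$. Put $L=\log_2N$ and $K=\lfloor N/L\rfloor$. Batches have $15N$ items. In this section a round means a batch, and $\tau=\lfloor T/(15N)\rfloor$ is the last complete round. Note that $N\tau\ge T/30$.

We split batch $t$ by arrival time into a *pool* $A_t$ of $2N$ items, a *counting sample* $B_t$ of $N$ items, a *readout sample* $R_t$ of $N$ items, and $11N$ *carriers*. Each carrier stores one bit by being kept or discarded.

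**Moving bins.** The algorithm maintains a set $Z_t\subseteq A_t$ of $N$ *anchors*. Join the two ends of the real line to form a circle, and label the anchors in cyclic order by $\mathbb Z_N$. Bin $j$ is the half-open arc from anchor $j$ to anchor $j+1$. Let $J_t(x)$ be the label of the bin containing $x$, and let $p_t(j)$ be the true probability of bin $j$.

The procedure $\mathrm{Advance}(Z_{t-1},A_t)$ replaces the anchors. Write an opening parenthesis at each old anchor and a closing parenthesis at each pool item, and match parentheses around the circle. The $N$ matched pool items are the new anchors.

The outermost matched pairs span disjoint arcs, called *busy periods*. Each contains equally many old and new anchors. Within a busy period, the $i$th new anchor inherits the label of the $i$th old anchor. This preserves the cyclic order of the labels.

**Learning rates.** For $k\ne0$, define
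$$\gamma_k=\min\Big\{1,\ \frac{|k|}N+\Big(\frac{|k|}K\Big)^{3/2}\Big\},\qquad\gamma_{k,t}=\max\{\gamma_k,1/t\}.$$
Let $P_t$ be the symmetric linear map that multiplies $\hat g(k)$ by $1-\gamma_{k,t}$ for $k\neq0$ and leaves $\hat g(0)$ unchanged.

The term $|k|/N$ is the rate suggested in the introduction. The second term removes all frequencies $|k|\ge K$, so that the state fits in the carriers. It also damps the effect of unusually long busy periods.

Write $\mathrm{hist}(B,Z)$ for the vector giving the fraction of $B$ in each bin of $Z$. Our estimate of $p_t$ is a histogram plus a stored correction:
$$w_t=\mathrm{hist}(B_t,Z_t)+c_t .$$

> **Algorithm 1: Subsampling for Quantiles**
>
> In round 1, let $Z_1$ be the first $N$ items of $A_1$, and let $c_1=0$.
>
> In each round $t\ge2$:
>
> 1. Recover $w_{t-1}$ from the state.
> 2. Set $Z_t=\mathrm{Advance}(Z_{t-1},A_t)$.
> 3. Set $c_t=P_t\big(w_{t-1}-\mathrm{hist}(B_t,Z_{t-1})\big)$. Round the real and imaginary parts of each $\hat c_t(k)$ toward zero to a multiple of $N^{-4}$.
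>
> After each round, retain $Z_t$, $B_t$ and $R_t$. Use the carriers to store $\hat c_t(1),\dots,\hat c_t(K)$ and the label of the smallest anchor.
>
> *Distribution query.* Let $\hat F(x)$ be the total of $w_\tau$ over the bounded bins contained in $(-\infty,x]$, clipped to $[0,1]$.
>
> *Median query.* Let $r=\#\{y\in R_\tau:\hat F(y)<1/2\}$. Return the $\max\{r,1\}$th smallest item of $R_\tau$.

The state always fits. The vector $c_t$ is real, sums to zero, and has no frequencies above $K$, so the stored coefficients determine it. Also $|\hat c_t(k)|\le(1-1/N)(|\hat c_{t-1}(k)|+2)$, which gives $|\hat c_t(k)|\le2N$ by induction. Hence $2K(5L+3)+L\le11N$ bits suffice. Sorting and the fast Fourier transform implement a round in $O(N\log N)$ operations.

### 3.2 Analysis of Algorithm 1

The algorithm only compares items, so we may assume that $F$ is uniform on $[0,1]$. Integrals below are over $[0,1]$. Set $J_0=J_1$.

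Our first lemma says that the bins are short and move little, in an averaged sense.

**Lemma 3.2.** *For each $t$, the set $Z_t$ is distributed as $N$ independent uniform points. With probability at least $1-N^{-10}$, every $g\in\mathbb R^{\mathbb Z_N}$ satisfies*
$$N\int g(J_t)^2\lesssim\|g\|^2+L\|\nabla(g^2)\|_1,\tag1$$
$$N\int\big(g(J_t)-g(J_{t-1})\big)^2\lesssim\|\nabla g\|^2+L^3\|\nabla g\|\,\|\nabla^2g\|.\tag2$$

Let $\mathcal G$ be the event that (1) and (2) hold in all rounds $t$ with $\tau-N^2<t\le\tau$. It depends only on the pools and has probability at least $1-N^{-8}$.

The second lemma is deterministic. It follows a query backward through the maps $P_t$, and bounds the quantities on the right of (1) and (2).

**Lemma 3.3.** *Let $f$ be the indicator of a cyclic interval of $n$ labels. Define $f_\tau=f$, $f_{t-1}=P_tf_t$ and $d_t=f_t-f_{t-1}$. Then:*

*(a) $f_0$ is constant, $\|f_t-f_0\|\le\sqrt Ne^{-(\tau-t)/N}$, and $\|f_t\|_\infty\lesssim1$;*

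*(b) $\sum_{t=1}^{\tau}\big(\|d_t\|^2+L\|\nabla(d_t^2)\|_1\big)\lesssim n/\tau+L$;*

*(c) $\sum_{t=0}^{\tau-1}\big(\|\nabla f_t\|^2+L^3\|\nabla f_t\|\,\|\nabla^2f_t\|\big)\lesssim L$.*

Together, the two lemmas control the error on any interval of bins.

**Proposition 3.4.** *Condition on pools for which $\mathcal G$ holds. If $f$ is the indicator of a cyclic interval of $n$ labels and $q\ge2$, then*
$$\big(E|\langle f,w_\tau-p_\tau\rangle|^q\big)^{1/q}\lesssim\frac{\sqrt{q(n/\tau+L)}+q}N .$$

*Proof.* Let $e_t=w_t-p_t$. For $t\ge2$ the update gives
$$e_t=\big(\mathrm{hist}(B_t,Z_t)-p_t\big)+P_te_{t-1}-P_t\big(\mathrm{hist}(B_t,Z_{t-1})-p_{t-1}\big)+\xi_t .$$
Here $\xi_t$ is the rounding error, which sums to zero and has $\|\xi_t\|\le2N^{-4}$. Take the inner product with $f_t$ and telescope. Since $f_0$ is constant, round 1 contributes a term of the same form as the others. With $h_t=f_t(J_t)-f_{t-1}(J_{t-1})$, we obtain
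$$N\langle f,e_\tau\rangle=\sum_{t=1}^\tau\sum_{y\in B_t}\Big(h_t(y)-\int h_t\Big)+O(1/N).$$
The last term collects the quantities $N\langle f_t-f_0,\xi_t\rangle$, which are bounded using Lemma 3.3(a).

The pools determine all the functions $h_t$. So the summands are independent and centered, and they are bounded by a constant by Lemma 3.3(a). Their total variance is at most $N\sum_t\int h_t^2$.

Rounds $t\le\tau-N^2$ contribute $O(1)$ to this variance, because $|h_t|\le2\sqrt Ne^{-(\tau-t)/N}$. For the other rounds write
$$h_t=d_t(J_t)+\big(f_{t-1}(J_t)-f_{t-1}(J_{t-1})\big).$$
Apply (1) to the first part and (2) to the second. By Lemma 3.3(b,c), the total variance is $O(n/\tau+L)$. The moment form of Bernstein's inequality finishes the proof. ∎

Theorem 3.1 follows by taking $q=4$ for the median and by a short chaining argument for the distribution function. The details are in Appendix A.

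## 4 Lower Bound

**Theorem 4.1.** *Fix $T\ge m$ and any randomized algorithm with $m$-recency and a finite scratchpad. For each of the following inequalities, there is a continuous $F$ for which it holds:*
$$E\big|F(z)-\tfrac12\big|\gtrsim\frac1{\sqrt T}+\frac{\sqrt{\log m}}m,\qquad E\sup_x|\hat F(x)-F(x)|\gtrsim\frac1{\sqrt T}+\frac{\log m}m .$$

By Jensen's inequality, the first bound matches the squared loss in Theorem 3.1.

In this section $t$ again indexes single items. Put $U_t=F(x_t)$, so the $U_t$ are independent and uniform. Two items can be in memory together only if they arrive at most $m$ rounds apart. Define the *pattern* of the stream to be the outcomes of all comparisons between $U_s$ and $U_t$ with $0<|s-t|\le m$.

The main step is to show that even the complete pattern does not identify an item close to the median.

**Lemma 4.2.** *Let $W$ be one of $0,1,U_{T-m+1},\dots,U_T$, where the choice is made using only the pattern and independent coins. Then for every $a>0$,*
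$$\Pr\big[|W-\tfrac12|<a\big]\lesssim\frac{am}{\sqrt{\log m}} .$$

Each pattern corresponds to a polytope in $[0,1]^T$. The proof constructs a vector field that is tangent to the facets of all these polytopes. The field moves every recent item near the median at unit speed, yet its divergence has second moment only $O(m^2/\log m)$. The divergence theorem then gives the lemma.

For a comparison-based algorithm that returns a retained item, Lemma 4.2 gives the bound $\sqrt{\log m}/m$ for *every* continuous $F$. A general algorithm can also inspect the values of items. The next lemma shows that for some $F$ this does not help.

**Lemma 4.3.** *Fix an algorithm as in Theorem 4.1, and let $\kappa:\mathbb R\to[0,1]$ be a function determined measurably by its final state. For every $\eta>0$ there are a continuous $F$ and a random function $\kappa^*:[0,1]\to[0,1]$ such that:*

*(a) $\kappa^*$ is constant on each of the $m+1$ gaps cut out by $U_{T-m+1},\dots,U_T$. Given the stream, the law of its list of $m+1$ values depends only on the pattern.*

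*(b) $E\int_0^1|\kappa(F^{-1}(u))-\kappa^*(u)|\,du\le\eta$.*

*(c) If $\kappa$ is always nondecreasing, then so is $\kappa^*$.*

Both lemmas and Theorem 4.1 are proved in Appendix B.

## 5 Conclusions and Future Work

We found the optimal error, up to constants, for distribution-free estimation of a median and of a distribution function under a retention limit. For these tasks the limit imposes a polynomial error floor that no finite auxiliary memory removes. Deleted data nevertheless remain useful: the retained subset can locate the median as well as a fresh sample of order $m^2/\log m$ items.

Several questions remain. We do not know the leading constants, or whether the optimal rank error is asymptotically Gaussian. Our algorithm uses arrival labels to read its carriers, and it would be interesting to attain the same rates with an unlabeled set and its ordinary sample quantiles. One could also limit the number of retained items to $k\ll m$ and ask for the trade-off between age and space.

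## A Omitted Proofs from Section 3

### Proof of Lemma 3.2

*The anchors stay uniform.* This holds for $Z_1$. Suppose it holds for $Z_{t-1}$, which is independent of $A_t$. Given the $3N$ positions in $Z_{t-1}\cup A_t$, the old anchors form a uniformly random $N$-subset.

The map from this subset to the subset of new anchors is injective. To invert it, read the circle backward, with an opening parenthesis at each new anchor and a closing one at every other point. The same pairs are matched, which recovers the old anchors. The map therefore permutes the $N$-subsets. So $Z_t$ is a uniformly random $N$-subset of $3N$ independent uniform points, as required.

*From intervals to weights.* Let $X_j\ge0$ and $D\le N$. Suppose that $\sum_{j\in I}X_j\lesssim|I|+D$ for all cyclic intervals $I$. Then every nonnegative vector $a$ satisfies
$$\sum_ja(j)X_j\lesssim\|a\|_1+D\|\nabla a\|_1.\tag3$$
Indeed, each level set $\{a>y\}$ is either the whole cycle, where $\sum X_j\lesssim N$, or a union of maximal proper intervals. The number of these intervals integrates over $y$ to $\|\nabla a\|_1/2$. Integrating the hypothesis over $y$ gives (3).

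*Proof of (1).* Suppose that $n$ consecutive bins have total length greater than $C(n+L)/N$. Then some arc of length $(C(n+L)-1)/N$, starting at a multiple of $1/N$, contains at most $n$ anchors. For large $C$, a Chernoff bound and a union bound over $N^2$ arcs show that this has probability at most $N^{-11}$. Outside this event, apply (3) with $X_j=Np_t(j)$, $D=L$ and $a=g^2$.

*Proof of (2).* We may assume $t\ge2$. Outside the busy periods, $J_t=J_{t-1}$. Consider a busy period of length $l$ whose anchors have labels $i+1,\dots,i+b$. Inside it, both $J_t$ and $J_{t-1}$ lie in $\{i,\dots,i+b\}$. By Cauchy–Schwarz, its contribution to the left side of (2) is at most
$$Nlb\sum_{j=i+1}^{i+b}\nabla g(j)^2 .$$
Set $X_j=Nlb$ for these labels. We claim that, with probability at least $1-N^{-11}$,
$$\text{every run of $n$ consecutive busy periods has }\ \sum Nlb^2\lesssim n+L^3.\tag4$$
An interval $I$ of labels meets a run of at most $|I|$ busy periods. So (4) lets us apply (3) with $D=L^3$ and $a=(\nabla g)^2$. This gives (2), because $\|\nabla a\|_1\le2\|\nabla g\|\|\nabla^2g\|$.

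To prove (4), list the $3N$ points cyclically, starting from a uniformly chosen one. Their parentheses form a uniformly random word with $N$ openings. Independently of the word, the spacing after point $i$ can be written as $E_i/\sum_jE_j$, with independent standard exponentials $E_i$.

Define the *size* $Y$ of a busy period to be its number of points plus the sum of their $E_i$. Except with exponentially small probability, $\sum_jE_j\ge N$. In that case every busy period has $Nlb^2\le Y^3$.

First consider an infinite sequence of independent parentheses, each an opening with probability $1/3$, with independent exponentials attached. Its successive busy periods have i.i.d. sizes $Y_1,Y_2,\dots$. A busy period has $2b$ symbols with probability at most $3(8/9)^b$, so $Ee^{cY_1}<\infty$ for some $c>0$. Thus $\max_{i\le N}Y_i\le C_1L$ with probability at least $1-N^{-19}$, for a suitable constant $C_1$.

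Put $Y_i'=Y_i^3\mathbf 1\{Y_i\le C_1L\}$ and $\lambda=c/(2C_1^2L^2)$. Then $\lambda Y_i'\le cY_i/2$, so
$$Ee^{\lambda Y_i'}\le1+\lambda E\big[Y_i^3e^{cY_i/2}\big]\le e^{C_2\lambda}.$$
By Markov's inequality, $\sum_{i\le n}Y_i'\le C_2n+20L/\lambda$ except with probability $N^{-20}$. Hence $\sum_{i\le n}Y_i^3\lesssim n+L^3$ for all $n\le N$, except with probability $2N^{-19}$.

Our cyclic word has the law of the first $3N$ symbols of this sequence, conditioned on having $N$ openings. That event has probability at least $1/(3N+1)$, since $N$ is the mode of the count. If a cyclic busy period starts at index 1, the cyclic busy periods are exactly the initial busy periods of the sequence. So runs starting at index 1 violate the bound on $\sum Y^3$ with probability at most $2(3N+1)N^{-19}$. Cyclic symmetry and a union bound over the $3N$ starting indices prove (4). ∎

### Proof of Lemma 3.3

For $k\neq0$ we have $|\hat f(k)|\le1/|\sin(\pi k/N)|\le N/(2|k|)$. Also $\hat f_t(k)=\Lambda_{k,t}\hat f(k)$, where
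$$\Lambda_{k,t}=\prod_{i=t+1}^\tau(1-\gamma_{k,i}).$$
This factor lies in $[0,1]$ and is nonincreasing in $|k|$. It vanishes if $t=0$, or if $t<\tau$ and $|k|\ge K$. With $s=\tau-t$, it satisfies
$$\Lambda_{k,t}\le e^{-s|k|/N},\qquad\Lambda_{k,t}\le e^{-s(|k|/K)^{3/2}}.\tag5$$

*(a)* The first two claims follow from $\Lambda_{k,0}=0$, from (5), and from Parseval's identity. The third is clear for $t=\tau$. For $t<\tau$, Fourier inversion gives
$$f_t(j)=\frac nN+\sum_{k=1}^K\frac{\Lambda_{k,t}}{N\sin(\pi k/N)}\,(\sin k\alpha-\sin k\beta)$$
for some $\alpha,\beta\in[-\pi,\pi]$ depending on $j$ and the interval. The coefficients are nonincreasing and at most $1/k$. In the sum involving $\alpha$, the terms with $k\le1/|\alpha|$ contribute at most 1 in absolute value. Abel summation bounds the remaining terms by $|\alpha|/|\sin(\alpha/2)|\le\pi$. The same holds for $\beta$.

*(c)* We have $\|\nabla f_t\|^2\le\frac4N\sum_{k\ne0}\Lambda_{k,t}^2$. The first bound in (5) gives
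$$\sum_{t<\tau}\|\nabla f_t\|^2\lesssim\sum_{k\ne0}\frac1{|k|}\lesssim L .$$
For $s\ge1$, the second bound in (5) and comparison with an integral give
$$\|\nabla f_t\|^2\lesssim\frac KNs^{-2/3},\qquad\|\nabla^2f_t\|^2\lesssim\frac1N\sum_{k\ne0}\frac{k^2}{N^2}\Lambda_{k,t}^2\lesssim\Big(\frac KN\Big)^3s^{-2}.\tag6$$
Hence $L^3\|\nabla f_t\|\|\nabla^2f_t\|\lesssim Ls^{-4/3}$, which sums to $O(L)$.

*(b)* We have $\hat d_t(0)=0$. For $k\ne0$ we have $\hat d_t(k)=\omega_{k,t}\hat f(k)$, where
$$\omega_{k,t}=\Lambda_{k,t}-\Lambda_{k,t-1}=\gamma_{k,t}\Lambda_{k,t}.$$
These weights are nonnegative and sum to 1 over $t$. Since $\Lambda_{k,t}\le\prod_{i=t+1}^\tau(1-1/i)=t/\tau$, each weight is at most $\gamma_k+1/\tau$. Thus $\sum_t\omega_{k,t}^2\le\gamma_k+1/\tau$, and
$$\sum_t\|d_t\|^2\le\frac n\tau+N\sum_{k\ne0}\frac{\gamma_k}{k^2}\lesssim\frac n\tau+L+\frac NK\lesssim\frac n\tau+L .$$

For $t<\tau$, the vector $d_t$ has no frequencies above $K$, so $\|\nabla d_t\|\lesssim\|d_t\|/L$. It follows that
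$$L\|\nabla(d_t^2)\|_1\le2L\|d_t\|\|\nabla d_t\|\lesssim\|d_t\|^2 .$$
For $t=\tau$, use $\nabla d_\tau=\nabla f-\nabla f_{\tau-1}$, together with $\|\nabla f\|_1\le2$ and $\|d_\tau\|_\infty\lesssim1$. By (6),
$$L\|\nabla(d_\tau^2)\|_1\lesssim L+L\|d_\tau\|\|\nabla f_{\tau-1}\|\lesssim L+\sqrt L\,\|d_\tau\|\lesssim L+\|d_\tau\|^2 .$$
Summing over $t$ proves (b). ∎

### Proof of Theorem 3.1

The bins counted in $\hat F(x)$ form a cyclic interval of labels, beginning at the smallest anchor. Their true mass differs from $x$ by a *boundary error*. This is at most the distance from 0 to the first anchor, plus the distance from $x$ back to the preceding anchor. Clipping to $[0,1]$ can only reduce the total error.

*The distribution query.* The complement of $\mathcal G$ contributes at most $N^{-8}$, so condition on pools in $\mathcal G$. Applying (1) to a coordinate vector shows that every bin has length $O(L/N)$. The boundary error is therefore uniformly $O(L/N)$.

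Number the bins from the smallest anchor. Every prefix is a disjoint union of at most one dyadic interval of length $N2^{-i}$ for each $1\le i\le\lceil\log_2L\rceil$, and a remainder of fewer than $N/L$ bins. We use the fact that the expected maximum of $M$ nonnegative variables is at most $M^{1/q}$ times their largest $L^q$ norm.

Apply Proposition 3.4 with $q=4$ to the $2^i$ dyadic intervals at level $i$. Together, all levels contribute at most a constant times
$$\frac1N\sum_{i\le\lceil\log_2L\rceil}2^{i/4}\Big(\sqrt{N2^{-i}/\tau}+\sqrt L\Big)\lesssim\frac1{\sqrt{N\tau}}+\frac{L^{3/4}}N .$$
Apply it with $q=L$ to the at most $N$ remainders. Since $N^{1/L}=2$, they contribute $O(1/\sqrt{N\tau}+L/N)$. This proves the bound for $\hat F$.

*The median query.* Put $\Delta=1/\sqrt{N\tau}+\sqrt L/N$. For fixed $x$, the boundary error has $L^4$ norm $O(1/N)$, because the anchors are independent uniform points. Proposition 3.4 and $\Pr[\mathcal G^c]\le N^{-8}$ then give
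$$E|\hat F(x)-x|^4\lesssim\Delta^4\qquad\text{for every }x\in[0,1].\tag7$$

Let $\mathcal M$ be the set of $x$ for which exactly one of $\hat F(x)<1/2$ and $x<1/2$ holds, and let $\mu$ be its measure. Every $x\in\mathcal M$ has $|\hat F(x)-x|\ge|x-1/2|$. Also $\mu^2/4\le\int_{\mathcal M}|x-1/2|\,dx$. By (7) and Markov's inequality,
$$E\mu^2\lesssim\int_0^\infty y\min\{1,\Delta^4/y^4\}\,dy\lesssim\Delta^2 .$$

Let $r^*$ be the number of readout items below $1/2$. Then $|r-r^*|\le|R_\tau\cap\mathcal M|$. The sample $R_\tau$ is independent of $\mathcal M$, so
$$E(r-r^*)^2\le N^2E\mu^2+NE\mu\lesssim N^2\Delta^2 .$$

At most $|r-r^*|$ readout items lie strictly between $z$ and $1/2$. Let $V$ be the supremum of $N|I|/2-|R_\tau\cap I|$ over open intervals $I\subseteq[0,1]$ with an endpoint at $1/2$. Then
$$N|z-\tfrac12|\le2|r-r^*|+2V .$$
If $V>y\ge1$, then for some integer $i\ge2y-1$, one such interval of length $i/N$ contains at most $i/2$ readout items. Each of these events has probability at most $e^{-i/8}$. Thus $EV^2\lesssim1$, and $E(z-1/2)^2\lesssim\Delta^2$. ∎

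## B Omitted Proofs from Section 4

### Proof of Lemma 4.2

Condition on the coins. We may assume $a\le m^{-1/2}$, since the bound is otherwise trivial.

Call distinct indices $s,t\in[T]$ *adjacent* if $|s-t|\le m$. Define the *layer* of $t$ by $\ell(t)=\lfloor(T-t)/m\rfloor$. The last $m$ indices form layer 0, and the layers of adjacent indices differ by at most one.

*Step 1: a notion of age on which tied items agree.* For $u\in\mathbb R^T$, give the edge between adjacent indices $s,t$ the weight $|u_s-u_t|$. For an integer $r\ge0$, let $b_{t,r}(u)$ be the minimum, over paths from $t$ to an index of layer at most $r$, of the largest weight on the path. It is zero if $\ell(t)\le r$. Define
$$\theta_t(u)=\sum_{r\ge0}\min\{1,\,8m\,b_{t,r}(u)\}.$$
If $s,t$ are adjacent and $u_s=u_t$, the edge between them has weight zero. Hence $b_{s,r}=b_{t,r}$ for all $r$, and $\theta_s=\theta_t$.

Let $D_t(u)$ count the integers $0\le r<\ell(t)$ with $b_{t,r}(u)\le1/(8m)$. Then
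$$\ell(t)-D_t\le\theta_t\le\ell(t).$$
Each $b_{t,r}$ is $\sqrt2$-Lipschitz, and the terms of $\theta_t$ not counted by $D_t$ are locally constant. So $\|\operatorname{grad}\theta_t\|\le12mD_t$ almost everywhere.

If $D_t\ge d$, some self-avoiding path of $d$ edges starts at $t$ and has all weights at most $1/(8m)$. There are at most $(2m)^d$ candidate paths. Given $U_t$, each qualifies with probability at most $(4m)^{-d}$. Therefore
$$\Pr[D_t(U)\ge d\mid U_t]\le2^{-d}.\tag8$$

*Step 2: the vector field.* Let $\varphi(\rho)$ equal 1 for $\rho\le\sqrt m$, equal 0 for $\rho\ge m/4$, and be linear in $\log\rho$ in between. Define a Lipschitz vector field $v$ by
$$v_t(u)=\varphi(\rho_t),\qquad\rho_t=\theta_t(u)+m|u_t-\tfrac12| .$$
It has three properties:

(i) $v_s=v_t$ whenever $s,t$ are adjacent and $u_s=u_t$;

(ii) $v_t=0$ whenever $|u_t-1/2|\ge1/4$;

(iii) $v_t=1$ whenever $\ell(t)=0$ and $|u_t-1/2|<a$.

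Only points with $1\le\rho_t\le m$ contribute to $\operatorname{grad}v_t$, and there $|\varphi'(\rho_t)|\lesssim1/(\rho_t\log m)$. At such points,
$$1+\ell(t)+m|u_t-\tfrac12|\le1+D_t+\rho_t\le(2+D_t)\rho_t\le(2+D_t)m .$$
This bounds $1/\rho_t$, and it also shows that $1\le(2+D_t)\min\{1,m/(1+\ell(t))\}$. By the chain rule, almost everywhere,
$$\|\operatorname{grad}v_t\|^2\lesssim\frac{m^2}{\log^2m}\cdot\frac{(2+D_t)^5\,\min\{1,m/(1+\ell(t))\}}{\big(1+\ell(t)+m|u_t-\frac12|\big)^2}.$$
Take expectations using (8) and the bound $\int_0^1(1+\ell+m|u-\frac12|)^{-2}du\le2/(m(1+\ell))$. Each layer has at most $m$ indices, so
$$\sum_tE\|\operatorname{grad}v_t\|^2\lesssim\frac{m^2}{\log^2m}\sum_{\ell\ge0}\min\Big\{\frac1{1+\ell},\frac m{(1+\ell)^2}\Big\}\lesssim\frac{m^2}{\log m}.\tag9$$

*Step 3: the divergence.* Consider first a smooth field whose $t$th component vanishes near the faces $u_t\in\{0,1\}$, for every $t$. Integrate by parts over the cube, first in $u_s$ and then in $u_t$. There are no boundary terms, so
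$$\int\partial_sv_s\,\partial_tv_t=-\int v_s\,\partial_s\partial_tv_t=\int\partial_tv_s\,\partial_sv_t .$$
By (ii) and mollification, the first and last integrals are also equal for our field. Summing over $s,t$ and using Cauchy–Schwarz and (9), we get
$$E(\operatorname{div}v)^2\le\sum_tE\|\operatorname{grad}v_t\|^2\lesssim\frac{m^2}{\log m}.\tag{10}$$

*Step 4: integration over one pattern.* The points of the cube with a given pattern form a convex polytope $\Omega$. Its facets lie in hyperplanes $u_s=u_t$ with $s,t$ adjacent, or in faces of the cube. By (i) and (ii), $v$ is tangent to every facet.

Patterns on which $W\in\{0,1\}$ contribute nothing to the probability. Suppose that $W=U_i$ on $\Omega$. Let $\psi(u)$ be $u_i-1/2$ clipped to $[-a,a]$. The divergence theorem gives $\int_\Omega\operatorname{div}(\psi v)=0$. By (iii),
$$\operatorname{vol}\big(\Omega\cap\{|u_i-\tfrac12|<a\}\big)=\int_\Omega\langle\operatorname{grad}\psi,v\rangle=-\int_\Omega\psi\operatorname{div}v\le a\int_\Omega|\operatorname{div}v| .$$
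Sum over the patterns and apply (10). ∎

### Proof of Lemma 4.3

Let the *control state* $\sigma_t$ consist of the scratchpad and the ordered list of arrival rounds of the retained items. It has finitely many possible values. Together with the last $m$ items, it determines the full state.

Up to time $T$, the algorithm and $\kappa$ are therefore described by finitely many measurable functions into $[0,1]$, each with at most $m+1$ real arguments. These are the transition probabilities $\pi_{t,\sigma,\sigma'}(x_{t-m},\dots,x_t)$, with nonpositive indices omitted, and the functions $\kappa_\sigma(x_{T-m+1},\dots,x_T,y)$. Fix $\delta>0$.

Choose one independent uniform point from each interval $[2i,2i+1]$, $i\ge1$. Almost surely, every tuple of distinct chosen points is a Lebesgue point of each of our functions of that arity. Fix such a choice.

Color each $(m+1)$-subset of the chosen points by the values of all our functions, on all arrangements of its elements, rounded down to multiples of $\delta$. There are finitely many colors. By Ramsey's theorem, there is an infinite set $H=\{h_1<h_2<\cdots\}$ whose $(m+1)$-subsets all have the same color. On tuples of distinct elements of $H$ with a given relative order, each function then varies by at most $\delta$. This includes shorter tuples, which can be extended by larger elements of $H$.

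For each function $g$ in our list, define $g^*$ by evaluating $g$ on a fixed tuple from $H$ with the same relative order as the arguments. For transition probabilities, use the first elements of $H$. The resulting probabilities still sum to one. For $\kappa_\sigma$, place the $m$ items at $h_2,h_4,\dots,h_{2m}$, and place $y$ at the odd-indexed element in the appropriate gap. This preserves monotonicity in $y$.

Let $F$ be uniform on the union of equal small intervals centered at $h_1,\dots,h_M$. Take $M$ so large that $m+1$ draws lie in distinct intervals with probability at least $1-\delta$. Then shrink the intervals. The Lebesgue point property gives $E|g-g^*|\le3\delta$ for every $g$, when the arguments are independent draws from $F$.

On the same stream, run a second chain $\sigma_t^*$ with transition probabilities $\pi^*$. Its conditional law depends only on the pattern. Couple the two chains maximally at each step while they agree. They ever disagree with probability at most $\sum_{t,\sigma,\sigma'}E|\pi_{t,\sigma,\sigma'}-\pi^*_{t,\sigma,\sigma'}|$.

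Finally, set
$$\kappa^*(u)=\kappa^*_{\sigma_T^*}(U_{T-m+1},\dots,U_T,u).$$
Properties (a) and (c) hold by construction. The expectation in (b) is at most $3\delta$ times the number of functions in our list. This is at most $\eta$ for small $\delta$. ∎

### Proof of Theorem 4.1

It suffices to prove each term of each bound separately.

*The retention term for the median.* Apply Lemma 4.3 to $\kappa(y)=\Pr[z\le y\mid\text{final state}]$. For almost every $u$, the value $\kappa(F^{-1}(u))$ equals the conditional distribution function of $F(z)$ at $u$. By (a) and (c), $\kappa^*$ agrees almost everywhere with the conditional distribution function of a variable $W$ of the kind in Lemma 4.2.

A variable in $[0,1]$ with distribution function $G$ has expected distance $\int_0^{1/2}G+\int_{1/2}^1(1-G)$ from $1/2$. Hence (b) gives
$$E|F(z)-\tfrac12|\ge E|W-\tfrac12|-\eta .$$
Take $a=c\sqrt{\log m}/m$ with $c$ small enough that Lemma 4.2 gives $\Pr[|W-1/2|<a]\le1/2$. With $\eta=a/4$, the right side is at least $a/4$.

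*The retention term for the distribution function.* Apply Lemma 4.3 to $\kappa(y)=E[\hat F(y)\mid\text{final state}]$. By Jensen's inequality, the loss of $\hat F$ is at least that of $\kappa$.

Let $\Gamma\ge1/(m+1)$ be the length of the largest gap cut out by the last $m$ of the $U_t$. The function $\kappa^*$ is constant on that gap, so the average of $|\kappa^*(u)-u|$ over it is at least $\Gamma/4$. By (b),
$$E\sup_x|\kappa(x)-F(x)|\ge E\Gamma/4-(m+1)\eta .$$
The classical formula for the largest uniform spacing is $E\Gamma=\frac1{m+1}\sum_{i=1}^{m+1}\frac1i$. Taking $\eta$ small gives the bound $\Omega((\log m)/m)$.

*The sampling term.* This is the usual two-point argument. Let $\delta=1/(4\sqrt T)$, and let $F_\pm$ have density $1\pm\delta$ on $[0,1/2]$ and $1\mp\delta$ on $(1/2,1]$. The laws of $T$ samples have relative entropy at most $3T\delta^2$. By Pinsker's inequality, their total variation distance is below $1/2$.

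Every real $z$ has rank error at least $\delta/4$ under one of $F_+$ and $F_-$. Every function $\hat F$ has uniform error at least $\delta/2$ under one of them. So for either query, one of the two distributions forces expected error $\Omega(1/\sqrt T)$. ∎
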